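# Differentially Private Online Submodular Maximization Under a Matroid and Multiple Hard Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In each of $T$ rounds, an online algorithm chooses a subset of $n$ elements and is then paid by one individual's monotone submodular function. We require every chosen set to be independent in a matroid and to satisfy $d$ knapsack constraints, and the sequence of sets to be $\epsilon$-differentially private. For every fixed $d$ and fixed curvature bound $\kappa\in(0,1]$, we give a polynomial-time algorithm whose $(1-\frac{\kappa}{e})$-regret is $\mathrm{poly}(n)\log^4(T)/\epsilon$. The ratio is optimal and is attained exactly. The dependence on $T$ and $\epsilon$ is optimal up to the logarithmic factor. The main tool is an online counterpart of partial enumeration, which recovers the value of elements lost in rounding even when they change from round to round.

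## 1 Introduction

A set function $F:2^V\to\mathbb R$ is submodular if the gain $F(S\cup\{i\})-F(S)$ from a new element $i$ never increases as $S$ grows. Such functions model coverage and information. In applications they are often maximized repeatedly, under several constraints, on personal data.

**Example 1.** *A clinic fixes a panel of tests before each patient arrives. It may use one test from each category (a matroid), and it has limits on time and money (two knapsacks). The value of a panel for patient $t$ is a submodular function $F_t$, learned afterwards. Every panel must respect the limits, and later panels must not reveal $F_t$.*

Sadeghi and Fazel (2021) asked when privacy is compatible with the optimal approximation ratio and low regret. Their online algorithm plays fractional points under one matroid or one knapsack. Under a knapsack, however, fractional points cannot in general be rounded without loss. Take budget $1$, two items of cost $0.51$ and value $1$, and one item of cost $1$ and value $1.9$. The fractional optimum uses only the first two items, and every feasible subset of them is worth at most $1<(1-\frac1e)1.9$.

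Offline algorithms avoid this by guessing the most valuable elements of the optimum. Online, the valuable elements change with $t$ and are revealed too late. We overcome this obstacle for a matroid and any fixed number of knapsacks together.

### 1.1 Preliminaries

**Notation.** We write $1_S$ for the indicator vector of $S$, and $S+i$, $S-i$ for insertion and deletion. We abbreviate $F(i)=F(\{i\})$, $F(S\mid G)=F(S\cup G)-F(G)$ and $\partial_iF(S)=F(S+i)-F(S-i)$. Vector inequalities are entrywise, and $\log$ has base $2$.

**Curvature.** Fix $\kappa\in(0,1]$ and put
$$\gamma=\kappa/e,\qquad \rho=1-\gamma .$$
Let $\mathcal C$ be the class of monotone submodular $F$ with $F(\emptyset)=0$, $F(i)\le1$ and $\partial_iF(S)\ge(1-\kappa)F(i)$ for all $i,S$. The last condition says that the total curvature is at most $\kappa$, and it is vacuous for $\kappa=1$. The class contains the zero function and is closed under restriction and under $F\mapsto F(\cdot\mid G)$.

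**Extensions.** The multilinear extension of $F$ at $x$ is $\mathbb E F(R)$, where $R$ contains each $i$ independently with probability $x_i$. The Lovász extension is $\hat F(x)=\int_0^1F(\{i:x_i>\sigma\})\,d\sigma$. It is convex when $F$ is submodular (Lovász, 1983).

**Matroids.** We write $\mathcal B(\mathcal N)$ for the base polytope of a matroid $\mathcal N$, and $\mathcal N/G$ for the contraction by $G$ with its loops deleted. For bases $B,Y$ there is a bijection $\phi:B\to Y$, fixing $B\cap Y$, such that every $B-j+\phi(j)$ is a base (Brualdi, 1969). We call $\phi(j)$ the partner of $j$.

**The online problem.** We are given a matroid $\mathcal M$ on $V$, with $|V|=n\ge2$, a matrix $A\in\mathbb Q_{\ge0}^{d\times V}$ with $d\ge1$, and $b\in\mathbb Q_{\ge0}^d$. A set $S$ is *feasible* if it is independent and $A1_S\le b$. We may assume all singletons are feasible.

A sequence $F_1,\dots,F_T\in\mathcal C$, with $T\ge2$, is fixed in advance. In round $t$ the algorithm plays a feasible set $S_t$ and then receives a value oracle for $F_t$. Its $\rho$-regret is
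$$R_T=\rho\,\mathrm{OPT}-\sum_tF_t(S_t),\qquad \mathrm{OPT}=\max_{O\text{ feasible}}\sum_tF_t(O).$$
We may assume that the maximum is attained by a base. To arrange this, add $\mathrm{rank}(\mathcal M)$ free dummy elements of zero cost and zero value, and truncate to the original rank. This at most doubles $n$.

**Computation.** We idealize real arithmetic and sampling. Apart from oracle calls and bipartite matchings, we need only Euclidean projections and Carathéodory decompositions over polytopes with polynomial-time separation oracles (Grötschel et al., 1988).

### 1.2 Related work

**Non-private offline maximization.** The ratio $1-\frac1e$ is attainable under one knapsack (Sviridenko, 2004) or one matroid (Calinescu et al., 2011). For fixed $\alpha>0$, the ratio $1-\frac1e-\alpha$ is attainable under a fixed number of knapsacks (Kulik et al., 2013), also together with a matroid (Chekuri et al., 2010). With curvature, $1-\frac\kappa e-\alpha$ is attainable under a matroid (Sviridenko et al., 2017) or one knapsack (Yoshida, 2019).

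**Non-private online maximization.** Streeter and Golovin (2008) handle a budget that holds in expectation. Chen et al. (2018) obtain $\mathcal O(\sqrt T)$ regret at ratio $1-\frac1e$ for fractional decisions. Harvey et al. (2020) obtain it at ratio $1-\frac\kappa e-\alpha$ under a matroid.

**Differentially private maximization.** Offline algorithms go back to Gupta et al. (2010) and Mitrovic et al. (2017). Zadicario and Milo (2026) reach $1-\frac1e$ offline under one knapsack. Online, Perez-Salazar and Cummings (2021) obtain regret $\tilde{\mathcal O}(\sqrt T/\epsilon)$ under a cardinality constraint. The closest work is that of Sadeghi and Fazel (2021), whose $(\epsilon,\delta)$-private algorithm has regret $\mathcal O(\sqrt T)+\tilde{\mathcal O}(T^{1/4}/\epsilon)$. These bounds suppress the dependence on $n$. That result leaves three gaps:

1. It treats a single constraint, and its knapsack guarantee concerns fractional points.
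2. Its online ratio does not improve with curvature.
3. Its regret bound grows polynomially in $T$.

### 1.3 Contributions

Our main result, Theorem 3, closes all three gaps. It gives a pure $\epsilon$-differentially private algorithm that plays only feasible sets and satisfies
$$\mathbb E[R_T]\le n^{\mathcal O(d^2/\kappa^3)}\,\frac{\log^4T}{\epsilon}.$$
We know of no earlier polynomial-time online algorithm, even a non-private one, that attains $1-\frac1e$ under two hard knapsacks or under a matroid and a hard knapsack. The proof has three steps.

- In Section 3.1, we give a random walk on points of the base polytope with at most $2d$ fractional coordinates. It attains ratio $\rho$, except for the value of $4d+1$ elements per round that it can name in advance.
- In Section 3.2, we remove this loss by a black-box reduction. The element named by one copy of the algorithm tells a second copy which of its experts algorithms to consult.
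- In Section 4, we repair the remaining budget overflow and prove the privacy and regret bounds.

Several ingredients are borrowed. The potential is that of Filmus and Ward (2014), in the integral form used online by Zhang et al. (2022). The linear part is split off as in Sviridenko et al. (2017). Ganz Rozenman et al. (2026) analyze random single swaps on integral bases, without budgets. Using one learner per step follows Streeter and Golovin (2008), and using one per element resembles Blum and Mansour (2007). The new ingredients are the budget-preserving walk, analyzed through the Lovász extension, and the reduction of Section 3.2.

## 2 Differential privacy

Two input sequences are neighboring if they differ in one round.

**Definition 1.** *(Dwork and Roth, 2014) An algorithm is $\epsilon$-differentially private if the probability of any event concerning its whole output sequence changes by a factor of at most $e^\epsilon$ between neighboring inputs.*

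**Theorem 1** (Basic composition)**.** *(Dwork and Roth, 2014) Suppose each of $N$ mechanisms is $\epsilon'$-differentially private for every fixed value of the earlier mechanisms' outputs. Then their joint output, and any post-processing of it, is $N\epsilon'$-differentially private.*

We use the private linear optimizer of Agarwal and Singh (2017), and include its short analysis. Fix parameters $J,\Lambda,\eta,\epsilon'$. Also fix numbers $m_1,\dots,m_T\in[0,1]$, which appear only in the analysis. Put $\nu=\lfloor\log T\rfloor+1$ and
$$\xi=\frac{J}{2\eta}+\eta J\Lambda^2\sum_tm_t+\frac{J^2\Lambda\nu^2}{\epsilon'}.\tag{1}$$

**Lemma 1.** *Let $X\subseteq[0,1]^{J'}$ be a nonempty polytope, where $J'\le J$. There is an online algorithm, called a* learner*, that plays points $x_t\in X$ and is $\epsilon'$-differentially private for reward vectors $g_t\in[0,\Lambda]^{J'}$. For every fixed sequence with $g_t\in[0,\Lambda m_t]^{J'}$ and every $x\in X$,*
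$$\mathbb E\sum_t\langle g_t,x-x_t\rangle\le\xi .$$

*Proof.* Add independent Laplace noise of scale $J\Lambda\nu/\epsilon'$ to each coordinate of the reward sum over each dyadic subinterval of $\{1,\dots,T\}$. Each round lies in at most $\nu$ intervals, so these sums are $\epsilon'$-private. Assemble each prefix from at most $\nu$ intervals, and pad it with fresh noise. This gives $g_1+\dots+g_{t-1}+Z_t$, where $Z_t$ is a sum of exactly $\nu$ independent noise vectors. Let $x_t$ be the projection onto $X$ of $\eta$ times this vector.

The expected regret is unchanged if all $Z_t$ are replaced by a single copy $Z$. The algorithm then follows the regularized leader with regularizer $\|x\|_2^2/(2\eta)-\langle Z,x\rangle$. Its regret is at most $J/(2\eta)+\|Z\|_1+\eta\sum_t\|g_t\|_2^2$, whose expectation is at most $\xi$. □

Our algorithms consist of learners and auxiliary coins, drawn afresh in each round. Call such an algorithm *layered* if its learners can be ordered so that, in every round $t$:

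- each learner's reward is a function of $F_t$, the round's coins and the round's points of *earlier* learners;
- the output is a function of the round's coins and points.

**Lemma 2.** *A layered algorithm with at most $N$ learners and reward entries in $[0,\Lambda]$ is $N\epsilon'$-differentially private. If the entries in round $t$ are at most $\Lambda m_t$, the regret bound of Lemma 1 holds for each of its learners.*

*Proof.* Fix the coins and the complete outputs of the learners preceding a given one. Changing one $F_t$ then changes only one reward vector of that learner, so Theorem 1 applies. By induction along the order, each learner's reward sequence is independent of its own noise. We can therefore condition on that sequence and apply Lemma 1. □

## 3 Online submodular maximization with witnesses

In this section the budgets may be exceeded by a few elements. Fix a budget vector $b$ and a vector $a\in\mathbb R^d_{\ge0}$. Consider loopless matroids on at most $n$ elements, each element having cost vector at most $a$. All learners share the same parameters, with $J\ge n$ and $\Lambda=n+4d+1$. A sequence in $\mathcal C$ is *admissible* if $F_t(i)\le m_t$ for all $t,i$.

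Along with its set, an algorithm will name a *witness*: an element whose value it may claim in the analysis without playing it. The witness may be $\bot$, which has value zero.

**Definition 2.** *A $(\lambda,q,E)$-module for $\mathcal N$ is a layered algorithm that, before seeing $F_t$, outputs a witness $w_t$ and an independent set $S_t$ with $A1_{S_t}\le b+qa$. For every fixed admissible sequence and every base $O$ with $A1_O\le b$, it satisfies*
$$\mathbb E\sum_t\big[F_t(S_t)+\lambda F_t(w_t)\big]\ge\rho\sum_tF_t(O)-E.\tag{2}$$

By conditioning, (2) also holds in expectation for random admissible sequences that are independent of the module's randomness. If $\mathcal N$ has rank zero, we always use the trivial module that outputs $\emptyset$ and $\bot$.

### 3.1 Sparse Swap (SS) algorithm

For $z\in\mathcal B(\mathcal N)$, let $\mathrm{Sparsify}(z)$ be a random vertex of $\{x\in\mathcal B(\mathcal N):Ax=Az\}$ with mean $z$. We first give two lemmas. The first is known (Grandoni et al., 2014).

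**Lemma 3.** *Every output of $\mathrm{Sparsify}$ is a convex combination of $d+1$ bases and has at most $2d$ fractional coordinates.*

*Proof.* The minimal face of $\mathcal B(\mathcal N)$ containing the output has dimension at most $d$. Otherwise we could move in both directions within the face while preserving $Ax$. Carathéodory's theorem gives the first claim.

By uncrossing, the affine hull of the face is defined by a chain of tight rank constraints. Thus the ground set splits into blocks, each with a prescribed integer sum, and the dimension is $\sum(|\text{block}|-1)$. Blocks of size one are integral, and the other blocks contain at most $2d$ elements in total. □

Given $F\in\mathcal C$, put $\ell(S)=(1-\kappa)\sum_{i\in S}F(i)$ and $H=F-\ell$. The function $H$ is monotone and submodular. Let $h$ be its multilinear extension, and define
$$\Phi(S)=\int_0^1e^{\sigma-1}\frac{h(\sigma1_S)}{\sigma}\,d\sigma+\ell(S).$$
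Write $\partial\Phi(S)$ for the vector with entries $\partial_i\Phi(S)$.

**Lemma 4.** *The function $\Phi$ is submodular, with $\Phi(\emptyset)=0$ and $0\le\partial_i\Phi(S)\le F(i)$. Let $z$ be a point of the unit cube, and put $I=\{i:z_i=1\}$ and $U=\{i:z_i>0\}$.*

*(a) For every set $O$,*
$$\langle1_O,\partial\Phi(U)\rangle-\langle z,\partial\Phi(I)\rangle\ge\rho F(O)-F(I)-2\sum_{i\in U\setminus I}F(i).$$

*(b) If $\delta\ge0$ and $z'=z+\delta(1_i-1_j)$ lies in the unit cube, then*
$$\hat\Phi(z')-\hat\Phi(z)\ge\delta\big(\partial_i\Phi(U)-\partial_j\Phi(I)\big).$$

*Proof.* Multilinearity gives
$$\partial_i\Phi(S)=\int_0^1e^{\sigma-1}\nabla_ih(\sigma1_S)\,d\sigma+\ell(i).\tag{3}$$
This lies in $[0,F(i)]$ and is non-increasing in $S$, which proves the first claims.

(a) Let $\Gamma(S)=\int_0^1e^{\sigma-1}h(\sigma1_S)\,d\sigma$. Summing (3) over $I$ and integrating by parts gives $\langle1_I,\partial\Phi(I)\rangle=F(I)-\Gamma(I)$. Hence
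$$\langle z,\partial\Phi(I)\rangle\le F(I)-\Gamma(I)+\sum_{i\in U\setminus I}F(i).$$
Monotonicity and submodularity give $\sum_{o\in O}\nabla_oh(x)\ge H(O)-h(x)$ for every $x$. Subadditivity of $F$ gives $H(O)\le\kappa F(O)$. Therefore
$$\langle1_O,\partial\Phi(U)\rangle\ge(1-\tfrac1e)H(O)+\ell(O)-\Gamma(U)\ge\rho F(O)-\Gamma(U).$$
Subtract the two bounds and use $\Gamma(U)-\Gamma(I)\le\sum_{i\in U\setminus I}F(i)$.

(b) If $i=j$, the right side is non-positive. Otherwise, first lower coordinate $j$. For thresholds of total length $\delta$, this removes $j$ from a level set containing $I$, at a loss of at most $\partial_j\Phi(I)$. Then raise coordinate $i$. For thresholds of total length $\delta$, this adds $i$ to a subset of $U$, with a gain of at least $\partial_i\Phi(U)$. □

Let $k\ge1$ be the rank of $\mathcal N$ and $Q=\{y\in\mathcal B(\mathcal N):Ay\le b\}$. If $Q$ is empty, the trivial module suffices. Otherwise fix $y_0\in Q$ and set
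$$\tau=\frac1{\lceil8n^2(d+1)^2\ln(dnT)\rceil},\qquad K=\frac n\tau .$$

**Algorithm 1: Sparse Swap (SS)**

Maintain learners $\mathcal E_1,\dots,\mathcal E_K$ on $Q$. In each round:

1. Set $z_0=\mathrm{Sparsify}(y_0)$.
2. For $r=1,\dots,K$:
   - Take the point $y_r$ of $\mathcal E_r$ and draw a base $Y$ with $\mathbb E1_Y=y_r$.
   - Write $z_{r-1}$ as a convex combination $\sum_{c=0}^d\theta_c1_{B_c}$ of bases. Draw $c$ uniformly, then draw $j\in B_c$ uniformly. Let $i\in Y$ be the partner of $j$.
   - Set $z_r=\mathrm{Sparsify}\big(z_{r-1}+\tau k(d+1)\theta_c(1_i-1_j)\big)$.
3. Let $I_r$ be the set of coordinates of $z_r$ equal to one, and $U_r$ its support. Draw $r$ uniformly from $\{0,\dots,K-1\}$. Output $I_r$ if $A1_{I_r}\le b+a$, and $\emptyset$ otherwise.
4. Name each element $i$ as the witness with probability $\big(2\cdot\mathbf 1[i\in U_r\setminus I_r]+\frac1n\big)/(4d+1)$. With the remaining probability name $\bot$.
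5. On receiving $F$, do the following for each $r=1,\dots,K$. Draw $\sigma\in[0,1]$ uniformly, and let $R$ keep each element of $U_{r-1}$ independently with probability $\sigma$. Give $\mathcal E_r$ the reward vector with entries $e^{\sigma-1}\partial_iH(R)+\ell(i)$.

Since $\tau k(d+1)\le1$, step 2 transfers part of the weight of $B_c$ to the base $B_c-j+i$. The walk therefore stays in $\mathcal B(\mathcal N)$. By Lemma 3, the probabilities in step 4 sum to at most one.

**Lemma 5.** *Algorithm 1 is a $(4d+1,\,1,\,\xi+1)$-module with $K$ learners.*

*Proof.* The set $U_{r-1}$ depends only on the coins and on $y_1,\dots,y_{r-1}$, so the algorithm is layered. The reward of $\mathcal E_r$ has entries in $[0,m_t]$. By (3), its conditional mean is $\partial\Phi(U_{r-1})$.

Fix a round, with function $F$, and condition on the learners' points in that round.

*Budgets.* Step 2 gives $\mathbb E[z_r\mid z_0,\dots,z_{r-1}]=(1-\tau)z_{r-1}+\tau y_r$. Since $\mathrm{Sparsify}$ preserves costs,
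$$Az_r=(1-\tau)Az_{r-1}+\tau Ay_r+\zeta_r,$$
where the $\zeta_r$ are martingale differences with $|\zeta_r|\le2\tau n(d+1)a$. It follows that
$$A1_{I_r}\le Az_r\le b+\sum_{s\le r}(1-\tau)^{r-s}\zeta_s.$$
We have $\sum_{s\ge0}(1-\tau)^{2s}\le1/\tau$. By Azuma's inequality, a given row exceeds its entry of $b+a$ with probability at most
$$\exp\Big(-\frac1{8\tau n^2(d+1)^2}\Big)\le\frac1{dnT}.$$
So step 3 discards $I_r$ with probability at most $1/(nT)$. As $F(I_r)\le n$, the expected loss over all rounds is at most $1$.

*Value.* By convexity, $\mathrm{Sparsify}$ does not decrease $\hat\Phi$ in expectation. Averaging Lemma 4(b) over $Y,c,j$ therefore gives
$$\mathbb E\big[\hat\Phi(z_r)-\hat\Phi(z_{r-1})\big]\ge\tau\,\mathbb E\big[\langle y_r,\partial\Phi(U_{r-1})\rangle-\langle z_{r-1},\partial\Phi(I_{r-1})\rangle\big].$$
Apply Lemma 4(a), sum over $r$ and divide by $K\tau=n$. Using $0\le\hat\Phi\le\sum_iF(i)$, we obtain
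$$\frac1K\sum_{r=0}^{K-1}\mathbb E\Big[F(I_r)+2\sum_{i\in U_r\setminus I_r}F(i)\Big]+\frac1n\sum_iF(i)\ \ge\ \rho F(O)-\frac1K\sum_{r=1}^K\mathbb E\langle1_O-y_r,\partial\Phi(U_{r-1})\rangle .$$
The left side equals $\mathbb E[F(I_r)+(4d+1)F(w)]$ for the index $r$ and witness $w$ drawn in steps 3 and 4. Now remove the conditioning and sum over rounds. The subtracted term becomes the average regret of the $K$ learners against $1_O\in Q$, which is at most $\xi$. □

### 3.2 Witness Enumeration (WE) algorithm

Committing to an element $j$ of the optimum earns its full value instead of a $\rho$ fraction, for a surplus of $\gamma\sum_tF_t(j)$. A fixed element cannot pay for $\sum_tF_t(w_t)$, because the witness moves and may lie outside the optimum. We therefore learn a separate commitment for each possible witness.

Let $p_1,\dots,p_R$ be positive numbers that sum to one, and put $p_{R+1}=0$. For $0<\lambda\le4d+1$, define
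$$\mu_r=\max\{0,\ \lambda p_r-\gamma^2p_{r+1}\},\qquad\lambda'=\sum_{r=1}^R\mu_r.\tag{4}$$
Note that $0<\lambda'\le\lambda$.

**Algorithm 2: Witness Enumeration (WE)**

For each stage $r\le R$ and element $i$, maintain a learner $\mathcal E_{r,i}$ on the probability simplex over the elements. For each $r,i$ and element $j$, maintain an independent copy $\mathcal A_{r,i,j}$ of a module for $\mathcal N/j$. Fix an element $i_1$. In each round:

1. Obtain a set $S_{r,i,j}$ and a witness $w_{r,i,j}$ from every $\mathcal A_{r,i,j}$.
2. For $r=1,\dots,R$:
   - Draw $j$ from the distribution of $\mathcal E_{r,i_r}$.
   - Set $S^{(r)}=S_{r,i_r,j}+j$ and $w^{(r)}=w_{r,i_r,j}$.
   - Set $i_{r+1}=w^{(r)}$, or $i_{r+1}=i_1$ if $w^{(r)}=\bot$.
3. Output $S^{(r)}$ with probability $p_r$. Separately, name $w^{(r)}$ with probability $\mu_r/\lambda'$.
4. On receiving $F$, do the following for each $r$ and $i$. If $i=i_r$, give each $\mathcal A_{r,i,j}$ the function $F(\cdot\mid j)$, and give $\mathcal E_{r,i}$ the reward vector
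$$u(j)=F(S_{r,i,j}+j)+\lambda F(w_{r,i,j}).$$
If $i\ne i_r$, give them the zero function and the zero vector.

**Lemma 6.** *If every $\mathcal A_{r,i,j}$ is a $(\lambda,q,E)$-module, then Algorithm 2 is a $(\lambda',\,q+1,\,n(E+\xi))$-module for $\mathcal N$.*

*Proof.* Each $S^{(r)}$ is independent and costs at most $b+(q+1)a$. Order the learners by stage, and within a stage put those of the modules $\mathcal A_{r,i,j}$ before the learners $\mathcal E_{r,i}$. Since $i_r$ is determined by earlier stages, the algorithm is layered. The entries of $u$ lie in $[0,\Lambda m_t]$.

Fix an admissible sequence, a base $O$ with $A1_O\le b$, a stage $r$ and an element $i$. Let $\chi_t$ indicate that $i_r=i$ in round $t$. No feedback passes from a stage to an earlier one. Hence the whole sequence $(\chi_t)$ is independent of the randomness of stage $r$.

Since $i$ is not a loop, there is $o\in O$ such that $O-o+i$ is a base. We take $o=i$ if $i\in O$. Then $O-o$ is a base of both $\mathcal N/o$ and $\mathcal N/i$, and its cost is at most $b$. For $j\in\{o,i\}$, apply (2) to $\mathcal A_{r,i,j}$, whose input is $\chi_tF_t(\cdot\mid j)$. Using $F_t(w)\ge F_t(w\mid j)$, we get
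$$\mathbb E\sum_t\chi_tu_t(j)\ge\mathbb E\sum_t\chi_t\big[F_t(j)+\rho F_t(O-o\mid j)\big]-E.$$
The bracket equals $\gamma F_t(j)+\rho F_t(O-o+j)$. It is therefore at least
$$\begin{cases}\rho F_t(O)+\gamma F_t(o)&\text{for }j=o,\\ \rho F_t(O)+\gamma F_t(i)-\rho F_t(o)&\text{for }j=i.\end{cases}$$
Average these two bounds with weights $\rho$ and $\gamma$. The terms in $F_t(o)$ cancel, leaving $\rho F_t(O)+\gamma^2F_t(i)$.

The learner $\mathcal E_{r,i}$ has regret at most $\xi$ against the distribution $\rho1_o+\gamma1_i$. Summing over $i$ gives
$$\mathbb E\sum_t\big[F_t(S_t^{(r)})+\lambda F_t(w_t^{(r)})\big]\ge\rho\sum_tF_t(O)+\gamma^2\,\mathbb E\sum_tF_t(w_t^{(r-1)})-n(E+\xi),$$
where $w_t^{(0)}=\bot$. Thus each stage pays for part of the previous stage's witness.

Multiply by $p_r$ and sum over $r$. After moving the witness terms to the left, $F_t(w_t^{(r)})$ has coefficient $\lambda p_r-\gamma^2p_{r+1}\le\mu_r$. By step 3, this proves (2) with $\lambda'$. □

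Iterating Lemma 6 makes the witness negligible. Put
$$L=\lceil2(4d+1)/\gamma^2\rceil+2,\qquad R^*=\lceil\log T\rceil+1 .$$

**Theorem 2.** *Every matroid considered in this section has a $\big(\frac1T,\ L+1,\ (2n)^L(\xi+1)\big)$-module with at most $KR^*(4n^2)^L$ learners.*

*Proof.* Start from Lemma 5, which holds for all these matroids, and apply Lemma 6 in $L$ levels.

In the first $L-1$ levels use $R=2$ and $p_1=p_2=\frac12$. Then (4) reads $\lambda'=\lambda-\frac12\min\{\lambda,\gamma^2\}$. After $L-2$ levels we have $\lambda\le\gamma^2$, and after one more we have $\lambda\le\gamma^2/2$.

In the last level use $R=R^*$ and $p_r\propto2^{-r}$. Then $\mu_r=0$ for $r<R$, so $\lambda'\le p_R\le1/T$.

Each level raises $q$ by one, multiplies $E$ by at most $2n$, and multiplies the bound on the number of learners by at most $2Rn^2$. □

## 4 Differentially private online submodular maximization

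It remains to remove an overflow of $q=L+1$ elements. Costs are public and fixed, so ordinary enumeration of costly elements suffices.

Let $\beta=\lceil2q/\gamma\rceil$. We use two kinds of guesses.

- A *small guess* is a feasible set of size at most $d\beta$.
- A *large guess* consists of disjoint sets $G_1,\dots,G_d$ of size $\beta$ and an element $v$, such that $G=G_1\cup\dots\cup G_d\cup\{v\}$ is feasible.

There are at most $J=(n+1)^{d\beta+1}$ guesses. For a large guess, define $a\in\mathbb R^d_{\ge0}$ by $a_c=\min_{g\in G_c}A_{cg}$. Let $\mathcal N_G$ be the restriction of $\mathcal M/G$ to the elements with cost vector at most $a$.

**Algorithm 3: Differentially Private Witness Enumeration (DPWE)**

For each large guess, maintain the module of Theorem 2 for $\mathcal N_G$ with budget $b-A1_G$. Maintain a master learner on the probability simplex over all guesses. In round $t$:

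1. Each small guess proposes itself.
2. Each large guess obtains a set $S$ from its module and proposes $(G\setminus D)\cup S$. Here $D$ consists of a uniformly random $q$-element subset of each $G_c$.
3. Play the proposal of a guess drawn from the master's distribution.
4. Give each module the function $F_t(\cdot\mid G)$. Give the master the values of all proposals under $F_t$.

The total number of learners is at most $N=1+JKR^*(4n^2)^L$. With $\Theta=(2n)^{L+1}$, all of them use
$$\epsilon'=\frac\epsilon N,\qquad\eta=\frac{\gamma}{2n^2\Theta J\Lambda^2}.$$

**Theorem 3.** *Let $0<\epsilon\le1$. Algorithm 3 is $\epsilon$-differentially private and plays a feasible set in every round. For every sequence $F_1,\dots,F_T\in\mathcal C$,*
$$\mathbb E\sum_{t=1}^TF_t(S_t)\ \ge\ \Big(1-\frac\kappa e\Big)\mathrm{OPT}-n^{\mathcal O(d^2/\kappa^3)}\,\frac{\log^4T}{\epsilon}.$$
*Each round uses $n^{\mathcal O(d^2/\kappa^3)}\log^3T$ of the operations listed in Section 1.1. The hidden constants are absolute.*

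*Proof. Privacy.* With the master placed last, the algorithm is layered. Lemma 2 gives privacy $N\epsilon'=\epsilon$.

*Feasibility.* For a large guess, $G\cup S$ is independent and costs at most $b+qa$. In row $c$, the $q$ elements removed from $G_c$ cost at least $qa_c$. So every proposal is feasible.

*Utility.* Put $m_t=\max_iF_t(i)$. Then every module receives an admissible sequence. Let $O$ be a feasible base attaining $\mathrm{OPT}$. We claim that the proposals of some guess have expected total value at least
$$\Big(\rho+\frac\gamma{2n}\Big)\mathrm{OPT}-(2n)^L(\xi+1)-1.\tag{5}$$

If $|O|\le d\beta$, the small guess $O$ has this property. Otherwise, for $c=1,\dots,d$, let $G_c$ consist of the $\beta$ elements of $O\setminus(G_1\cup\dots\cup G_{c-1})$ with the largest costs in row $c$. Let $v\in O$ maximize $\sum_tF_t(v)$. By subadditivity, $\sum_tF_t(G)\ge\mathrm{OPT}/n$.

Every element of $O\setminus G$ has cost vector at most $a$. Hence $O\setminus G$ is a base of $\mathcal N_G$ within the budget $b-A1_G$. The witness term in Theorem 2 totals at most $1$, so the module's sets $S'_t$ satisfy
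$$\mathbb E\sum_tF_t(S'_t\mid G)\ge\rho\sum_t\big(F_t(O)-F_t(G)\big)-(2n)^L(\xi+1)-1 .$$

By submodularity, the proposal is worth at least $F_t(G\setminus D)+F_t(S'_t\mid G)$. Order $G$ arbitrarily. Then $F_t(G\setminus D)$ is at least the sum, over surviving elements, of their marginal values given all their predecessors in $G$. Each element survives with probability at least $1-q/\beta\ge1-\gamma/2$, so
$$\mathbb EF_t(G\setminus D)\ge(1-\gamma/2)F_t(G).$$
Adding the two bounds leaves a surplus of $\frac\gamma2\sum_tF_t(G)\ge\frac{\gamma}{2n}\mathrm{OPT}$, which proves (5).

The master loses at most $\xi$ against this guess. Hence
$$\mathbb E[R_T]\le\Theta(\xi+1)-\frac\gamma{2n}\mathrm{OPT}.$$
Singletons are feasible, so $\sum_tm_t\le\sum_i\sum_tF_t(i)\le n\,\mathrm{OPT}$. By the choice of $\eta$, the middle term of (1), multiplied by $\Theta$, is at most $\frac\gamma{2n}\mathrm{OPT}$. Therefore
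$$\mathbb E[R_T]\le\Theta\Big(1+\frac J{2\eta}+\frac{J^2\Lambda\nu^2N}\epsilon\Big).$$

Finally, $L=\mathcal O(d/\kappa^2)$ and $d\beta=\mathcal O(d^2/\kappa^3)$. Thus $\Theta$, $J$, $\Lambda$, $1/\eta$ and $N/\log^2T$ are all at most $n^{\mathcal O(d^2/\kappa^3)}$, which gives the regret bound. Each round takes $\mathrm{poly}(J)\log T$ operations per learner, which gives the running time. □

In particular, for a fixed constraint system the regret is $\mathcal O(\sqrt T)$ whenever $\epsilon\ge\log^4(T)/\sqrt T$. The corresponding threshold of Sadeghi and Fazel (2021) is about $T^{-1/4}$. Regret below $\sqrt T$ is possible because the benchmark is scaled by $\rho<1$: the surplus in (5) absorbs the usual cost of learning.

Neither the ratio nor the rate in $\epsilon$ can be improved.

**Proposition 1.** *Consider a cardinality constraint alone.*

*(a) For constants $\alpha,\alpha'>0$, no online algorithm making polynomially many value queries has expected $(\rho+\alpha)$-regret at most $\mathrm{poly}(n)\,T^{1-\alpha'}$.*

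*(b) If $n\ge8$ and one element may be played per round, every $\epsilon$-differentially private algorithm has $\mathbb E[R_T]\ge\frac14\min\{T,\lfloor1/\epsilon\rfloor\}$ on some sequence.*

*Proof.* (a) Feed the algorithm one function, scaled so that $\max_iF(i)=1$, for polynomially many rounds. The best set played is a $(\rho+\alpha/2)$-approximation in expectation. No algorithm with polynomially many value queries achieves this for curvature at most $\kappa$ (Sviridenko et al., 2017; Nemhauser and Wolsey, 1978, for $\kappa=1$).

(b) Let $T_0=\min\{T,\lfloor1/\epsilon\rfloor\}$. On the all-zero input, some element $v$ is played at most $T_0/n$ times in expectation during the first $T_0$ rounds. Replace the first $T_0$ functions by $S\mapsto\mathbf 1[v\in S]$. Applying Definition 1 $T_0$ times shows that the expected reward is at most $eT_0/n$. The expected regret is thus at least $(1-\frac1e-\frac e8)T_0\ge T_0/4$. □

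## 5 Conclusion

We showed that the optimal ratio $1-\frac\kappa e$ can be attained online, under pure differential privacy, with a matroid and any fixed number of knapsack constraints satisfied in every round. The regret is polylogarithmic in the horizon.

The result assumes full-information feedback and a sequence fixed in advance, and its polynomial factors have large degree. Some dependence of the running-time exponent on $d$ and $1/\kappa$ is to be expected, since the problem contains the approximation of $d$-dimensional knapsack (Doron-Arad et al., 2024). Whether the exponent in the regret can be made independent of these parameters remains open.
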